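# A Square-Root Law for the Critical Mass of Moving Radicals in Macroscopic Bounded Confidence Models with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear Fokker–Planck equation of noisy bounded confidence dynamics on $[0,1]$, with confidence range $R$ and noise level $\sigma$. The distribution of radical opinions is a time-dependent input of mass $M$. We ask how large $M$ must be for the radicals to polarize the population from every initial state, in the limit $\sigma\to0$ followed by $R\to0$. Under the no-flux boundary condition, this critical mass lies asymptotically between $\sqrt{3R}$ and $\sqrt{27R/8}$, two bounds that differ by about 6%. Under the even $2$-periodic condition, both bounds double. More precisely, for small $R$ and sufficiently small noise, we prove the following. (i) Below the lower bound, a concentrated consensus survives forever under every input; in the even periodic case, this is proved for consensus at an extreme opinion. (ii) Above the upper bound, an initial maneuver followed by a one-bit feedback divides any population between the two extremes, permanently and in any prescribed proportion up to an error $O(\sigma)$. This takes a time exponential in $\sigma^{-2}$, with an exponent that is asymptotically optimal in the worst case. (iii) Radicals with constant opinions need a mass bounded away from zero, uniformly in $R$, to break the consensus in (i).

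## 1. Introduction

How large must a committed minority be to overturn an established consensus? This is a basic question of sociodynamics, studied mostly for discrete opinions [1]. For continuous opinions, a natural setting is the bounded confidence model of Hegselmann and Krause (HK) [2], in which agents are attracted only by opinions within distance $R$ of their own. Committed agents, or *radicals*, influence the others without being influenced. Simulations show that their effect depends on their number and position in a complicated way [3].

For a large population subject to noise, the opinion density obeys a nonlinear Fokker–Planck (FP) equation [4, 5]. Without radicals, its well-posedness and its stability at large noise were established in [6], and phase transitions of HK-type equations were analyzed in [7, 8, 9]. Kolarijani, Proskurnikov and Mohajerin Esfahani [10] proposed to regard the distribution of radicals as an infinite-dimensional *input* to this equation. They proved input-output stability for constant inputs and large noise. The clustered regime was explored by linearization and simulation in [10], and numerically for several boundary conditions in [11].

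Time-dependent inputs have been studied from the viewpoint of control. For noiseless models, this includes exogenous inputs to Eulerian dynamics [12], strategic agents [13, 14], and sparse controls added to the agents' velocities [15]. For the noisy equation, unstable profiles have been stabilized numerically in [16]. Local stabilization and input-to-state estimates under finite-rank feedback are proved in [17]. In these last two works the control is an external field. A group of radicals is far more constrained: it can only attract, it acts only within distance $R$, and its mass is limited. To our knowledge, the mass that such a group needs in order to control the noisy model has not been determined.

Two simple cases suggest that this mass should be comparable to that of the whole population. Without noise, radicals of mass $M<1$ cannot split a cluster. With small noise, radicals that do not move still need a mass of order one. We show that noise and motion together lower the critical mass to order $\sqrt R$.

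The exponent has a short heuristic explanation. Call $A$ the cost of an event of probability $e^{-2A/\sigma^2}$. An agent escapes from a consensus at a cost of order $R^2$; this leakage is the mechanism behind the coarsening described in [9]. Radicals that sweep the opinion space at a speed of order $MR$ carry escaped agents along, like the traveling potential of a Brownian pump [18]. Slipping through one sweep costs about $MR^2$. An agent who takes time $t$ to diffuse back across the domain therefore pays about $t^{-1}+M^2R^3t$, whose minimum is of order $MR^{3/2}$. The consensus drains when returning costs more than escaping, that is, when $M\gg\sqrt R$.

**Main Contributions.** We make this picture rigorous and show that no other strategy does substantially better. For the FP equation with sufficiently small noise,

- (i) consensus is input-to-state stable, uniformly in time and over all measurable inputs, below an explicit mass of order $\sqrt R$ (Theorem 2.1; for the even periodic condition, the consensus is at an extreme opinion);
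- (ii) for small $R$, a mass about 6% larger suffices to divide any initial population between the two extremes in any proportion, and to keep it so (Theorem 2.2);
- (iii) these results locate the critical mass within a factor $\sqrt{9/8}+o(1)$ as $R\to0$ (Corollary 2.3).

The main tool for (i) is a bound on the barrier that an arbitrary time-dependent drift can oppose to a scalar diffusion (Lemma 3.2). The main tool for (ii) is an explicit time-periodic supersolution (Proposition 5.5).

Section 2 presents the model and the results. Section 3 collects estimates for a single agent. Sections 4 and 5 prove the two theorems, and Section 6 lists the questions left open.

**Notations.** We write $X=[0,1]$ and $a_+=\max\{a,0\}$. The set of probability measures on $X$ is $\mathcal P(X)$, and $\rho_t$ is the opinion distribution at time $t$. Throughout,
$$D=\sigma^2/2,\qquad \eta=\sqrt\sigma,\qquad r=4MR .$$
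Constants $C$, and those implied by $O(\cdot)$, may depend on $R$, $M$ and other fixed parameters. They never depend on $\sigma$, time, the initial state or the input. The symbols $o(\cdot)$ and $\lesssim$ refer to $R\to0$ and are used only for quantities independent of $\sigma$.

## 2. Model and Main Results

### 2.1. Macroscopic Model with Moving Radicals

Let $0<R\le 1/10$, $0<M\le1$ and $w(\xi)=\xi\,\mathbf 1_{|\xi|\le R}$. For $\chi\in\{1,2\}$ and $x,y\in X$, set
$$k(x,y)=w(y-x)+(\chi-1)\big[w(-y-x)+w(2-y-x)\big].$$
An *input of mass at most $M$* is a measurable family $(\nu_t)_{t\ge0}$ of nonnegative measures on $X$ with $\nu_t(X)\le M$. The normal opinions evolve by
$$\partial_t\rho+\partial_x(b\rho)=D\,\partial_x^2\rho,\qquad b(t,x)=\int_X k(x,y)\,(\rho_t+\nu_t)(dy), \tag{1}$$
with zero flux at $x=0,1$ and with $\rho_0\in\mathcal P(X)$. We call the two parts of $b$ the *normal force* and the *radical force*.

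The case $\chi=1$ is the no-flux model of [11]. The case $\chi=2$ is the even $2$-periodic model of [10], restricted to $X$; the bracket in $k$ accounts for the mirror images. In those papers, $\nu_t=M\rho_r$ for a fixed density $\rho_r$.

By the solution of (1) we mean the law $\rho_t$ of the reflected diffusion
$$dx_t=b(t,x_t)\,dt+\sigma\,dW_t+dL^0_t-dL^1_t, \tag{2}$$
where $L^0$ and $L^1$ increase only at $0$ and $1$, respectively. For a given bounded measurable drift, Girsanov's theorem yields a unique weak solution, which is strong Markov. Since $k$ is bounded, the usual Picard iteration in total variation, based on Pinsker's inequality, gives a unique solution of the nonlinear problem; see [19] for this argument. Once $b$ is determined, we also use (2) for a tagged agent started at an arbitrary time and position.

Three properties of the kernel will be used repeatedly.

- **(K1)** $|k|\le2R$, $\ k(x,y)=0$ for $|x-y|>R$, and $k(1-x,1-y)=-k(x,y)$. In particular, $|b|\le1$.
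- **(K2)** The first mirror term is nonpositive and vanishes for $x>R$. The second is nonnegative and vanishes for $x<1-R$.
- **(K3)** $k(x,y)\ge-\chi x$. If $\chi=2$ and $x+y\le R$, then $k(x,y)=-2x$.

### 2.2. Main Results

Let $Z_1=X$ and $Z_2=\{0,1\}$. We measure the distance from consensus, and from polarization in proportion $\alpha\in[0,1]$, by
$$\Delta_a(\rho)=\min_{z\in Z_\chi}\rho\big(\{x:|x-z|>a\}\big),$$
$$\Pi_\alpha(\rho)=\big|\rho([0,3R])-\alpha\big|+\big|\rho([1-3R,1])-(1-\alpha)\big| .$$
The first theorem holds for all inputs, and hence also for those generated by any feedback.

**Theorem 2.1 (Input-to-state stability of consensus).** *Let $R,M\in(0,1/10]$. There are $\varepsilon_0,\sigma_0,C>0$, depending only on $R$ and $M$, with the following property. If $0<\sigma\le\sigma_0$, $\Delta_{MR}(\rho_0)\le\varepsilon_0$, and the input has mass at most $M$, then*
$$\Delta_{4MR}(\rho_t)\le C\big(\Delta_{MR}(\rho_0)+\sigma^2\big) \tag{3}$$
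*holds*

- *(i) for all $t\ge0$, provided that*
$$M\le M_-(R):=\frac{\chi\sqrt{3R}}{1+33\sqrt{3R}};$$
- *(ii) for all $t\ge0$, provided that $M\le1/50$ and the input is constant in time;*
- *(iii) for $0\le t\le\sigma^2\exp\big(\chi(1-7M)^2R^2/\sigma^2\big)$, with no further assumption.*

The second theorem shows that a slightly larger group controls the division of the population.

**Theorem 2.2 (Polarization).** *Fix $\kappa>\chi\sqrt{27/8}$ and $\varepsilon>0$. For every sufficiently small $R$ and $M=\kappa\sqrt R$, there are $\sigma_0,C>0$ with the following property. For all $0<\sigma\le\sigma_0$, $\alpha\in[0,1]$ and $\rho_0\in\mathcal P(X)$, there is an input of mass $M$ such that*
$$\Pi_\alpha(\rho_t)\le C\sigma\qquad\text{for all }\ t\ge\exp\big((\chi+\varepsilon)R^2/\sigma^2\big).$$
*At each time, the input consists of at most two point masses. After an initial maneuver that depends on $\rho_0$, it is a concatenation of two fixed cycles. The choice between them depends only on whether $\rho_t([0,1/2])\ge\alpha$ at the start of the cycle.*

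Call $M$ *sufficient* if, for every $\alpha\in[0,1]$, every $\varepsilon>0$ and all small enough $\sigma$, each $\rho_0$ admits an input of mass at most $M$ with $\limsup_{t\to\infty}\Pi_\alpha(\rho_t)\le\varepsilon$. The *critical mass* $M_c(R)$ is the infimum of the sufficient masses.

**Corollary 2.3 (Square-root law).** *For both boundary conditions,*
$$\chi\sqrt3\ \le\ \liminf_{R\to0}\frac{M_c(R)}{\sqrt R}\ \le\ \limsup_{R\to0}\frac{M_c(R)}{\sqrt R}\ \le\ \chi\sqrt{27/8}.$$

*Proof.* The upper bound is Theorem 2.2. For the lower bound, take $\rho_0=\delta_0$, $\alpha=1/2$ and $M\le M_-(R)$. No interval of length $8MR$ meets both $[0,3R]$ and $[1-3R,1]$. Hence (3) gives $\Pi_{1/2}(\rho_t)\ge1/2-C\sigma^2$ for all $t$. ∎

The same argument with Theorem 2.1(iii) shows that the constant $\chi$ in the time bound of Theorem 2.2 cannot be lowered.

**Remark 2.4 (Both noise and motion are needed).** Consider the noiseless agent-based model without mirror terms. While the diameter $\ell$ of the normal opinions is at most $R$, it satisfies $\dot\ell\le MR-\ell$. Thus no input of mass $M<1$ splits a cluster of diameter less than $R$.

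With noise, constant inputs of small mass are excluded by Theorem 2.1(ii). Moreover, no constant input of any mass makes a profile with two separated clusters a local minimizer of the free energy. Indeed, the second variation of the free energy at a density $\rho$ is
$$D\int h^2/\rho-\iint K(x,y)h(x)h(y)\,dx\,dy,$$
independently of the input. Here $K$ is the potential with $\partial_xK=k$ that vanishes for $|x-y|>R$, and $K\ge\frac12(R^2-|x-y|^2)_+$. Suppose that two intervals $A_1,A_2$ of length $R/2$, more than $R$ apart, carry masses $m_1,m_2>4\sigma^2/(3R^2)$. For $h=\rho\,(\mathbf 1_{A_1}/m_1-\mathbf 1_{A_2}/m_2)$, the second variation is at most $D(m_1^{-1}+m_2^{-1})-3R^2/4<0$.

**Remark 2.5 (Connection to existing works).** The input-output estimate of [10] bounds the distance to the uniform density. It concerns constant inputs and requires $\sigma^2>12R/\pi$. Theorem 2.1 is a counterpart in the ordered phase, with time-dependent inputs. The time scale in part (iii) agrees with the leakage time obtained heuristically in [9] without radicals. Unlike the stabilization results of [17], Theorem 2.2 is global in the initial state, but it controls the masses of the two camps rather than the full profile.

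## 3. Estimates for a Single Agent

We first show that reflection has a small effect.

**Lemma 3.1 (Reflection terms).** *For $\sigma<1$, any starting point at time $s$, and $i\in\{0,1\}$, we have $\mathbb E[L^i_t-L^i_s]\le5\sigma(1+t-s)$.*

*Proof.* Let $f(x)=(\sigma-x)_+^2/(2\sigma)$. Then $0\le f\le\sigma/2$, $f'(0)=-1$ and $f'(1)=0$. By (K3) we have $b\ge-4x$, so $bf'+Df''\le4\sigma+\sigma/2$. Itô's formula gives the claim for $i=0$. The other case is symmetric. ∎

For a positive weight $\varphi\in C^1(X)$ and a function $u\ge0$, define
$$\mathcal I_\varphi(u)=\int_0^1\frac{(1+\varphi u)^2}{4\varphi}\,dx .$$
The next lemma says that this quantity bounds the cost of crossing the domain, however the drift varies in time. Its proof uses the logarithmic transformation of Fleming [20].

**Lemma 3.2 (Crossing estimate).** *Let $0<B<B'$. There are $T,D_0>0$, depending only on $B$, $B'$ and an upper bound for $\|\varphi\|_{C^1}$, with the following property. Let $\beta$ be measurable on $[0,T]\times X$, with $|\beta|\le1$ and $\mathcal I_\varphi(\beta_+(t,\cdot))\le B$ for all $t$. If $D\le D_0$, then the reflected diffusion with drift $\beta$, started anywhere, visits $0$ by time $T$ with probability at least $e^{-B'/D}$.*

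*Proof.* Approximate $\beta$ boundedly and almost everywhere by smooth functions. By Girsanov's theorem, the hitting probabilities converge. We may therefore assume that $\beta$ is smooth, with the hypothesis weakened to $\int_0^T\mathcal I_\varphi(\beta_+)\,dt\le BT+1$.

Let $h_T$ be smooth and nonincreasing, equal to $1$ near $0$ and to $e^{-B'/D}$ on $[\varepsilon,1]$. Let $h$ solve
$$\partial_th+\beta\,\partial_xh+D\,\partial_x^2h=0,\qquad h(t,0)=1,\quad\partial_xh(t,1)=0,\quad h(T,\cdot)=h_T .$$
The maximum principle gives $e^{-B'/D}\le h\le1$, and hence $\partial_xh(t,0)\le0$. Applied to the differentiated equation, it then gives $\partial_xh\le0$ everywhere.

Put $v=-D\log h\in[0,B']$ and $n=\partial_xv\ge0$. Then
$$n^2-\beta n=\partial_tv+D\,\partial_xn .$$
Multiply by $\varphi$ and integrate over $[0,T]\times X$. Since $n(t,1)=0$ and $n(t,0)\ge0$,
$$\iint\varphi\,(n^2-\beta n)\le B'\|\varphi\|_\infty+D\|\varphi'\|_\infty\iint n .$$
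Since $n\ge0$, completing the square gives the pointwise bound
$$n\le\varphi\,(n^2-\beta n)+\frac{(1+\varphi\beta_+)^2}{4\varphi}.$$
Finally, $\int_0^1n\,dx=v(t,1)$. Combining these facts,
$$\big(1-D\|\varphi'\|_\infty\big)\int_0^Tv(t,1)\,dt\le BT+1+B'\|\varphi\|_\infty .$$

For large $T$ and small $D$, there is thus a time $t$ with $v(t,1)\le B'':=(B+B')/2$. By monotonicity, $h(t,\cdot)\ge e^{-B''/D}$, and by the maximum principle $h(0,\cdot)\ge e^{-B''/D}$. On the other hand,
$$h(0,x)=\mathbb P_x(\text{visit }0)+\mathbb E_x[h_T(x_T);\ \text{no visit}].$$
Letting $\varepsilon\to0$ gives $\mathbb P_x(\text{visit }0)\ge e^{-B''/D}-e^{-B'/D}$, which is at least $e^{-B'/D}$ for small $D$. ∎

For a moving input, one weight must serve all positions of the radicals. For a constant input, the weight can be adapted to them.

**Lemma 3.3 (Barrier created by radicals).** *Let $\nu(X)\le M$ and $u(x)=\big(\int k(x,y)\,\nu(dy)\big)_+$.*

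- *(i) There is a weight $\varphi$, depending only on $R$ and $M$, with $\mathcal I_\varphi(u)\le MR^{3/2}/\sqrt{12}+\frac94MR^2$.*
- *(ii) There is a weight $\varphi$ depending on $\nu$, with $C^1$ norm bounded in terms of $R$ and $M$, such that $\mathcal I_\varphi(u)\le7MR^2$.*

*Proof.* (i) Let $u_0(x)=\int w(y-x)_+\,\nu(dy)$. By Minkowski's inequality,
$$\|u_0\|_{L^1}\le MR^2/2,\qquad\|u_0\|_{L^2}\le A:=MR^{3/2}/\sqrt3 .$$
By (K2), $u\le u_0+MR\,\mathbf 1_{[1-R,1]}\le2MR$. Take $\varphi$ nonincreasing, equal to $1/A$ on $[0,1-2R]$ and to $1/(MR)$ on $[1-R,1]$. Then
$$\int\frac1{4\varphi}\le\frac A4+\frac{MR^2}2,\qquad\int\frac u2\le\frac{3MR^2}4,\qquad\int\frac{\varphi u^2}4\le\frac A4+MR^2 .$$
The sum of the three integrals is $\mathcal I_\varphi(u)$.

(ii) Fix a smooth, compactly supported $\psi\ge\mathbf 1_{[-1,1]}$ with $\int\psi=3$. By (K1), $u\le\bar u$, where $\bar u(x)=2R\int\psi((x-y)/R)\,\nu(dy)$. Take $\varphi=1/(\bar u+MR^2)$. Then $\varphi u\le1$, so $\mathcal I_\varphi(u)\le\int1/\varphi\le7MR^2$. ∎

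## 4. Stability of Consensus

This section proves Theorem 2.1. The argument compares the rate at which agents leave the cluster with the rate at which they return.

*Proof of Theorem 2.1.* Write $\varepsilon=\Delta_{MR}(\rho_0)$, and assume $\varepsilon_0\le MR$.

*Center of the cluster.* If $\chi=2$, we may assume by symmetry that the minimum defining $\varepsilon$ is attained at $0$, and we set $z(t)=0$.

If $\chi=1$, let $\mu(t)$ be the mean of $\rho_t$, extended by $\mu(0)$ for $t<0$. The normal force has zero mean because $w$ is odd. By Lemma 3.1,
$$|\mu(t)-\mu(s)|\le MR\,(t-s)+10\sigma(1+t-s)\qquad(s\le t).$$
Hence $z(t):=\eta^{-1}\int_{t-\eta}^t\mu(s)\,ds$ satisfies $|\dot z|\le MR+O(\eta)$ and $|z-\mu|=O(\eta)$.

In both cases, put $Y_t=|x_t-z(t)|$. Then $\mathbb P(Y_0>3MR)\le\varepsilon$. For $\chi=1$, this holds because $\mu(0)$ is within $MR+\varepsilon$ of the point at which the minimum is attained.

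Define
$$U(y)=\frac\chi2(y-3MR)_+^2,\qquad\bar U=U(R-r)=\frac\chi2(1-7M)^2R^2,\qquad H(t)=\mathbb E\min\{U(Y_t),\bar U\}.$$
Let $\zeta>0$ be a small constant depending only on $R$ and $M$. The function $H$ is continuous, and $H(0)\le\bar U\varepsilon<\zeta U(r)$ if $\varepsilon_0$ is small. Let $t_*\in(0,\infty]$ be the first time at which $H=\zeta U(r)$. Until the last step we work on $[0,t_*]$, where
$$\mathbb P(Y_t>r)\le H(t)/U(r)\le\zeta . \tag{4}$$

*Drift near the cluster.* An agent with $|x-z|\le R-r$ sees all agents within distance $r$ of $z$, and also their mirror images if $\chi=2$. By (4) and (K3), the normal force on this agent is $-\chi(x-z)+O(\zeta+\eta)$. The outward radical force is at most $MR$, and $|\dot z|\le MR+O(\eta)$. For small $\zeta$ and $\sigma$, the drift of $Y_t$ is therefore at most
$$-\chi Y_t+\tfrac52MR\le-U'(Y_t)-\tfrac12MR\qquad\text{when }3MR<Y_t<R-r. \tag{5}$$

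We apply the Itô–Tanaka formula to functions of $Y_t$ that are nondecreasing, and constant on $[0,3MR]$ and on $[R-r,\infty)$. For such functions, the reflection terms and the concave corner at $R-r$ contribute nonpositive terms.

*Escape from the cluster.* Let
$$g(y)=\exp\big((\min\{U(y),\bar U\}-\bar U)/D\big)\in(0,1].$$
By (5), the drift of $g(Y_t)$ on $3MR<Y_t<R-r$ is at most
$$g\cdot\Big(\chi-\frac{MR\,U'}{2D}\Big). \tag{6}$$
This is positive only where $U'=O(D)$. There $U=O(D^2)$, so $g\le2e^{-\bar U/D}$. Consequently,
$$g(Y_t)-4te^{-\bar U/D}\quad\text{is a supermartingale.} \tag{7}$$
Since $\mathbb Eg(Y_0)\le\varepsilon+e^{-\bar U/D}$, we obtain
$$\mathbb P(Y_t\ge R-r)\le\mathbb Eg(Y_t)\le\varepsilon+5\sigma^2 \tag{8}$$
for those $t\le t_*$ that lie in the range (iii). The next two steps prove (8) on all of $[0,t_*]$ in cases (i) and (ii).

*Return to the cluster.* We have $\bar U-U(r)\ge\chi R^2/2-14MR^2$. In case (i),
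$$\frac{MR^{3/2}}{\sqrt{12}}+\frac94MR^2+14MR^2<\frac{R^2}2\Big(\frac M{\sqrt{3R}}+33M\Big)\le\frac{\chi R^2}2 .$$
In case (ii), $7MR^2+14MR^2<R^2/2$. Let $u_t$ be the positive part of the radical force. By Lemma 3.3, if $\zeta$ is small, there are a time-independent weight $\varphi$ and constants $B,B'$ such that
$$\mathcal I_\varphi(u_t+\zeta)\le B<B'<\bar U-U(r)\qquad\text{for all }t.$$
Here $\zeta$, $B$, $B'$ and the bound on $\|\varphi\|_{C^1}$ depend only on $R$ and $M$. Let $T$ be given by Lemma 3.2, and set $q=e^{-B'/D}$.

For $x>z(t)+r$, the agents within distance $r$ of $z(t)$ pull to the left. By (4), the drift $\beta=b\,\mathbf 1_{x>z(t)+r}$ therefore satisfies $\beta_+\le u_t+\zeta$. The diffusions with drifts $b$ and $\beta$ have the same law until they reach $z(t)+r$, which they must do before reaching $0$. Lemma 3.2, together with its mirror image for $x<z(t)-r$, shows the following: from any position at a time $s\le t_*-T$, an agent reaches $\{Y\le r\}$ by time $s+T$ with probability at least $q$.

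*Balance of escape and return.* We claim that, for any position at a time $s\le t_*-T-1$,
$$\mathbb E\big[g(Y_{s+T+1})\mid x_s\big]\le(1-q)\,g(Y_s)+Cg(r). \tag{9}$$
Note that $g(r)\ge e^{-\bar U/D}$. If $Y_s\le r$, the claim follows from (7). If $Y_s\ge R-r$, then $g(Y_s)=1$, and it follows from the return estimate and (7) applied after the return time. Both arguments work for any horizon between $T$ and $T+1$.

If $r<Y_s<R-r$, let $S$ be the smaller of $s+1$ and the exit time of $Y$ from $(r,R-r)$. On this interval $U'\ge MR$, so (6) is at most $-g$ for small $D$. Thus $e^{t-s}g(Y_t)$ is a supermartingale up to time $S$. With
$$p=\mathbb P(Y_S=R-r),\qquad p'=\mathbb E[g(Y_S);\ r<Y_S<R-r],$$
this gives $p+ep'\le g(Y_s)$. By the strong Markov property, the two previous cases and (7), the left side of (9) is at most $(1-q)p+p'+Cg(r)$. Since $(1-q)e\ge1$, the claim follows.

Iterate (9), and use (7) on the last incomplete block. This yields
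$$\mathbb Eg(Y_t)\le\varepsilon+C\,g(r)/q=\varepsilon+Ce^{-(\bar U-U(r)-B')/D}.$$
For small $\sigma$, this proves (8) on $[0,t_*]$.

*Conclusion.* By (5), the drift of $U(Y_t)$ on $Y_t<R-r$ is at most $-(U')^2+2D\le-2U+2D$. Hence, in the sense of distributions,
$$\dot H\le-2H+2\bar U\,\mathbb P(Y_t\ge R-r)+2D .$$
As long as (8) holds, it follows that $H(t)\le\bar U(\varepsilon+5\sigma^2)+D$. This is less than $\zeta U(r)$ when $\varepsilon_0$ and $\sigma_0$ are small. Thus $t_*=\infty$ in cases (i) and (ii), and $t_*$ lies beyond the stated range in case (iii). Finally, $\Delta_{4MR}(\rho_t)\le H(t)/U(r)$, which gives (3). ∎

## 5. Polarization by Moving Radicals

This section proves Theorem 2.2. Throughout, $M=\kappa\sqrt R$. We first take $R$ small, so that in particular $2r<R$, and then take $\sigma$ small depending on $R$.

### 5.1. Moving Walls

Let $e_-(t)\le e_+(t)$ be Lipschitz functions with values in $(\eta,1-\eta)$. We call them *walls*. They bound the *gap* $J_t=[e_-,e_+]$, which is flanked by the *layers* $[e_--\eta,e_-)$ and $(e_+,e_++\eta]$.

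**Lemma 5.1 (Persistence of a gap).** *Consider a time interval of length $O(1)$, at the start of which the gap and the layers have mass $O(\sigma)$. Suppose that, for almost every $t$ with $\rho_t(J_t)\le\eta$,*
$$b\le\dot e_-\ \text{ on the left layer},\qquad b\ge\dot e_+\ \text{ on the right layer}. \tag{10}$$
*Then $\rho_t(J_t)=O(\sigma)$ on the whole interval.*

*Proof.* Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
$$f(t,x)=\psi\big((e_--x)/\eta\big)\,\psi\big((x-e_+)/\eta\big).$$
This function vanishes near the boundary, and $D|\partial_x^2f|\le C\sigma$. While $\int f\,d\rho_t\le\eta$, condition (10) gives $\partial_tf+b\,\partial_xf\le0$. Thus $\int f\,d\rho_t$ grows at rate at most $C\sigma$. It remains $O(\sigma)$ and never reaches $\eta=\sqrt\sigma$. ∎

To verify (10), we use the following observation.

**(W)** If $e_+-e_-\ge R$ and $\rho_t(J_t)\le\eta$, then the normal force is at most $2\eta$ on the left layer and at least $-2\eta$ on the right layer.

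Indeed, by (K2), an agent in the left layer is pulled to the right only by agents in that layer or in the gap. These contribute at most $\eta$ and $R\eta$, respectively. The right layer is symmetric.

### 5.2. Sweeping the Opinion Space

For $d\in[4R,3/4]$, the *sweep from $d$* is the following input. Start from $e_-=e_+=d$, and put
$$y_-=\max\{e_--R,0\},\qquad y_+=\min\{e_++R,1\}.$$

- **(a)** For one unit of time, keep both walls fixed and use $\nu_t=\frac M2(\delta_{y_-}+\delta_{y_+})$.
- **(b)** With the same formula for $\nu_t$, let $\dot e_-=-\frac M4\min\{R,e_-\}$ until $e_-=r/4$.
- **(c)** With $\nu_t=M\delta_{y_+}$, let $\dot e_+=\frac M3\min\{R,1-e_+\}$ until $e_+=1-r/4$.

In (b) and (c), the other wall stays fixed. The gap reaches width $R$ at time $t_1=1+4/M$.

**Lemma 5.2 (Effect of a sweep).** *Suppose that $\rho_t([d-3R,d+3R])\le M/8$ for $0\le t\le t_1$. Then, throughout stages (b) and (c),*
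$$\rho_t\big([\max\{e_-,r/2\},\,e_+]\big)\le C_0\sigma,$$
*where $C_0\ge1$ depends only on $R$ and $M$.*

*Proof.* Up to time $t_1$, the normal force on $[d-2R,d+2R]$ is at most $MR/8$ in absolute value.

In stage (a), an agent with $0<|x-d|\le2\eta$ sees only the radicals on its own side of $d$. Its drift points away from $d$ and has size at least $MR/4$. Let $f=(1-|x-d|/(2\eta))_+^2$, whose corner at $d$ is concave. The Itô–Tanaka formula gives
$$\frac d{dt}\int f\,d\rho_t\le-\frac{MR}{4\eta}\int f\,d\rho_t+\frac\sigma4 .$$
Hence $\rho_1([d-\eta,d+\eta])=O(\sigma)$, whatever the initial mass near $d$.

Now apply Lemma 5.1 to stages (b) and (c) together. For this purpose, let the left wall creep at speed $\dot e_-=2\eta$ in stage (c). This does not change the input, and the wall stays below $r/2$ in that stage. Each layer sees only the radicals on its own side.

In stage (b), the radical force is at most $-\frac M2\min\{R,e_-\}+\eta$ on the left layer and at least $\frac12MR-\eta$ on the right layer. Before time $t_1$, we have $e_-\ge3R$, and the bound $MR/8$ on the normal force gives (10). After $t_1$, condition (10) follows from (W), because $e_-\ge r/4$.

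In stage (c), (W) gives $b\le2\eta$ on the left layer and $b\ge M\min\{R,1-e_+\}-3\eta\ge\dot e_+$ on the right layer. ∎

Call $\rho$ *separated* if $\rho([r/2,1-r/2])\le2C_0\sigma$. Under the hypothesis of Lemma 5.2, a sweep ends in a separated state. The next lemma finds a place where this hypothesis holds.

**Lemma 5.3 (Initial maneuver).** *For every $\rho_0\in\mathcal P(X)$, there is $d\in[1/4,3/4]$ such that the sweep from $d$ ends in a separated state.*

*Proof.* Let $\ell=R^{2/3}$, $\psi(x)=\operatorname{sech}((x-d)/\ell)$ and $I(t)=\int\psi\,d\rho_t$. Averaging over $d\in[1/4,3/4]$, we find $d$ with $I(0)\le2\pi\ell$. We have $|\psi'|\le\psi/\ell$ and $|\psi''|\le\psi/\ell^2$. For small $R$, the function $\psi$ varies by at most a factor of $2$ over distances up to $3R$.

Apply Itô's formula to $\psi(x_t)$. Since $w$ is odd, the direct part of the normal force contributes
$$\frac12\iint\big(\psi'(x)-\psi'(y)\big)\,w(y-x)\,d\rho_t(x)\,d\rho_t(y)\le\frac{R^2}{\ell^2}I(t).$$
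Its mirror part contributes a nonpositive amount, by (K2). The radicals contribute at most $2MR\,I/\ell$, and diffusion at most $DI/\ell^2$. By Lemma 3.1, reflection adds $O(\sigma)$ up to time $t_1$.

Since
$$\big(R^2/\ell^2+2MR/\ell\big)\,t_1\lesssim R^{1/6},$$
Grönwall's inequality gives $I(t)\le7\ell$ on $[0,t_1]$. Therefore $\rho_t([d-3R,d+3R])\le14R^{2/3}\le M/8$, and Lemma 5.2 applies. ∎

### 5.3. The Pumping Cycle

A *right cycle* consists of a rest of duration $\tau=R^{-5/4}$, with $\nu_t=M\delta_1$, followed by the sweep from $d=4R$. A *left cycle* is its mirror image.

Let $c=MR/3$ be the speed of the right wall during most of stage (c). The wall travels at this speed for a time $(1-5R)/c$. The other parts of the sweep take a time $\lesssim M^{-1}\log(1/M)$. The duration of a cycle is therefore
$$T=(1+o(1))/c . \tag{11}$$
Write $m(\rho)=\rho([0,1/2])$.

**Lemma 5.4 (Confinement).** *If a right cycle starts at time $0$ from a separated state, then*

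- *(i) $\rho_t([r,1-r])=O(\sigma)$ for $t\le\tau+t_1$, and $\rho_T$ is separated;*
- *(ii) $\rho_t([3R,1-3R])=O(\sigma)$ and $|m(\rho_t)-m(\rho_0)|=O(\sigma)$ for $t\le T$.*

*Proof.* (i) Use Lemma 5.1 and (W) with the walls $3r/4+2\eta t$ and $1-3r/4-2\eta t$. Up to time $\tau+t_1$, the radicals are either at $1$, where they push the right layer to the right, or in $[2R,5R]$, where neither layer sees them. This proves the first claim. In particular, the hypothesis of Lemma 5.2 holds for the sweep from $4R$, so $\rho_T$ is separated.

(ii) From time $\tau+t_1$ until $e_+$ reaches $1-3R$, use the left wall from the proof of Lemma 5.2 and the right wall $1-3r/2-2\eta(t-\tau-t_1)$. The initial condition of Lemma 5.1 holds by (i). The left layer is treated as before, by (W). The right layer lies above $1-2r$ and sees no radicals, since $y_+\le1-2R$. The resulting gap contains $[3R,1-3R]$. Once $e_+\ge1-3R$, Lemma 5.2 gives the same bound directly.

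For the last claim, apply Itô's formula to a fixed smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[3/4,1]$. Its expectation changes at rate $O(\sigma)$. ∎

The errors in Lemma 5.4 are much larger than the mass that one cycle actually transfers. The following estimate determines the direction of the transfer. Its error does not grow with the number of cycles.

Since $\kappa\sqrt{2/27}>\chi/2$, we can fix constants with
$$\chi/2<\kappa_1<\kappa_2<\min\big\{\kappa\sqrt{2/27},\ (\chi+\varepsilon)/2\big\}.$$

**Proposition 5.5 (Pumping).** *Let $q=\exp(-\kappa_1R^2/D)$. After $j$ consecutive right cycles from a separated state $\rho_0$,*
$$m(\rho_{jT})\le(1-q/2)^j\,m(\rho_0)+C\sigma,$$
*with $C$ independent of $j$.*

*Proof.* We first study one cycle.

*A periodic supersolution.* Set $\theta=\kappa_2R^2$, $\delta=2MR^2/9$ and $\delta'=\delta-2R\theta=(1-o(1))\delta$. Since $\delta c=\frac2{27}\kappa^2R^4$, relation (11) gives, for small $R$,
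$$\delta'/T>\theta^2 . \tag{12}$$
Define
$$p(\xi)=\begin{cases}M(2R/3-\xi)_+,&0\le\xi\le2R,\\ \theta,&\text{otherwise},\end{cases}\qquad G(\xi)=\int_0^\xi\big(p(s)-\theta\big)\,ds .$$
Then $G=0$ on $(-\infty,0]$, $G=\delta'$ on $[2R,\infty)$, and $0\le G\le\delta$. Both jumps of $p$ are upward, so $G''\ge-M$ in the sense of distributions.

Let $e(t)=4R$ before stage (c), and $e(t)=\min\{e_+(t),1-R\}$ during it. Put
$$v(t,x)=\theta(x-7R)+G\big(x-e(t)\big)+\frac{\delta't}T-2\delta,\qquad\Phi=\exp(-v_+/D).$$
These functions have three properties:

- $v\le0$, and hence $\Phi=1$, on $[0,7R]$.
- $\Phi\le e^{-B/D}$ on $[1-4R,1]$, where $B=\theta(1-11R)-2\delta$. For small $R$, we have $B>\kappa_1R^2$.
- $\Phi(T,\cdot)=\Phi(0,\cdot)$ on $[0,1-4R]$.

Let $x\in(7R,1-4R)$ and $\xi=x-e(t)$. The normal force at $x$ is $O(\sigma)$, by Lemma 5.4(ii). The radical force is $M(R-\xi)\mathbf 1_{[0,2R]}(\xi)$, and $\xi\in[0,2R]$ occurs only while $\dot e=c$. On $[0,2R]$, we have $p\cdot(M(R-\xi)-c-p)=0$. Therefore
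$$\Lambda:=\partial_tv+b\,\partial_xv-(\partial_xv)^2=O(\sigma)+\begin{cases}\delta'/T+c\theta,&\xi\in(0,2R),\\ \delta'/T-\theta^2,&\xi\notin[0,2R].\end{cases}$$
By (12), $\Lambda\ge DM$ for small $\sigma$.

Apply the Itô–Tanaka formula first to $G(x_t-e(t))$, and then to the nonincreasing function $s\mapsto e^{-s_+/D}$, whose corner is concave. Up to a martingale,
$$d\Phi(t,x_t)\le\frac\Phi D\,\mathbf 1_{v>0}\big[-(\Lambda-DM)\,dt+\partial_xv\,dL^1_t\big].$$
The right side can be positive only when $x_t\ge1-4R$, where $\Phi\le e^{-B/D}$. By Lemma 3.1,
$$\mathbb E\big[\Phi(T,x_T)\mid x_s\big]\le\Phi(s,x_s)+CD^{-1}e^{-B/D}\qquad(0\le s\le T). \tag{13}$$

*Escape during the rest.* Let $a=7R+2\delta/\theta$, so that $a\lesssim\sqrt R$. For $x\ge a$, we have $v(\tau,x)\ge\delta'$, and hence $\Phi(\tau,x)\le1/2$. We claim that
$$\mathbb P(x_\tau\ge a\mid x_0)\ge q\qquad\text{for }x_0\in[0,r]. \tag{14}$$

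During the rest, Lemma 5.4(i), (K1) and (K3) give $b\ge-\chi x\,\mathbf 1_{x\le R+r}-C\sigma$ on $[0,1/2]$. Let $\lambda=a/\tau$. Define a bounded Lipschitz function $\gamma$ on $\mathbb R$ by
$$\gamma(x)=\chi x_++\lambda\ \text{ for }x\le R+r,\qquad\gamma=\lambda\ \text{ on }[R+2r,1/4],\qquad\gamma=1\ \text{ on }[1/2,\infty),$$
with linear interpolation in between. It does not depend on $\sigma$, and $b\ge-\gamma$ on $[0,\tau]\times X$ for small $\sigma$.

Let $d\tilde x_t=-\gamma(\tilde x_t)\,dt+\sigma\,dW_t$ with $\tilde x_0=0$, using the same Brownian motion as in (2). Then $\tilde x_t\le x_t$ until $\tilde x$ reaches $1$. Indeed, $L^1$ does not increase while $x_t<\tilde x_t<1$, so Grönwall's inequality applies to $(\tilde x_t-x_t)_+$.

Consider the path $\omega$ that starts at $0$, solves $\dot\omega=\gamma(\omega)+2\lambda$ until it reaches $2a$, and then stays there. It arrives before time $\tau$, and
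$$\frac14\int_0^\tau\big(\dot\omega+\gamma(\omega)\big)^2dt\le\int_0^{2a}\frac{(\gamma+\lambda)^2}{\gamma+2\lambda}\,dx+\frac{\lambda^2\tau}4\le\frac\chi2(R+2r)^2+5a\lambda .$$
Since $a\lambda\lesssim R^{9/4}$ and $r=o(R)$, this is less than $\kappa_1R^2$ for small $R$.

The Freidlin–Wentzell lower bound [21] states that, for a Lipschitz drift and any uniform neighborhood of $\omega$, the lower limit of $D\log\mathbb P(\tilde x\text{ stays in the neighborhood})$ as $D\to0$ is at least minus the left side above. Taking the neighborhood of radius $a$ proves (14).

*Iteration.* Let $\Psi(\rho)=\int\Phi(0,x)\,\rho(dx)$. For $x_0\in[0,r]$, use (14) and then (13) with $s=\tau$. For all other $x_0$, use (13) with $s=0$. Since $\Phi(0,\cdot)\le\Phi(T,\cdot)+e^{-B/D}$, we obtain
$$\Psi(\rho_T)\le\Psi(\rho_0)-\frac q2\,\rho_0([0,r])+CD^{-1}e^{-B/D}.$$
For a separated state $\rho$, the numbers $\Psi(\rho)$, $\rho([0,r])$ and $m(\rho)$ differ by $O(\sigma)$. Also, $D^{-1}e^{-B/D}\le q\sigma$ for small $\sigma$. Thus
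$$\Psi(\rho_T)\le(1-q/2)\,\Psi(\rho_0)+Cq\sigma .$$
Each cycle ends in a separated state, so this inequality can be iterated. It gives $\Psi(\rho_{jT})\le(1-q/2)^j\Psi(\rho_0)+2C\sigma$, which proves the proposition. ∎

### 5.4. One-bit Feedback

*Proof of Theorem 2.2.* Apply the maneuver of Lemma 5.3, and reset the clock to $0$. Let $m_n=m(\rho_{nT})$. On $[nT,(n+1)T]$, use a right cycle if $m_n\ge\alpha$, and a left cycle otherwise. By Lemma 5.4 and symmetry, every $\rho_{nT}$ is separated, and $|m_{n+1}-m_n|\le C\sigma$.

Let $n\ge N:=\lceil(2/q)\log(1/\sigma)\rceil$. If all cycles before time $nT$ were right cycles, Proposition 5.5 gives $m_n\le C\sigma$. Otherwise, let $j<n$ be the index of the last left cycle. Then $m_j<\alpha$, so $m_{j+1}\le\alpha+C\sigma$. Proposition 5.5, applied from time $(j+1)T$, gives $m_n\le m_{j+1}+C\sigma$. In both cases, $m_n\le\alpha+C\sigma$. The symmetric argument gives $m_n\ge\alpha-C\sigma$.

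By Lemma 5.4(ii), $\Pi_\alpha(\rho_t)\le C\sigma$ for all $t\ge NT$. The initial maneuver takes time $O(1)$, and $1/q=\exp(2\kappa_1R^2/\sigma^2)$ with $2\kappa_1<\chi+\varepsilon$. This gives the stated time bound. ∎

**Remark 5.6 (Smooth radical densities).** The point masses can be replaced by narrow smooth densities. For fixed $\sigma$, the radical force then converges in $L^2(X)$, uniformly in time, as the width tends to zero. Moreover, a reflected diffusion with bounded drift has density at most $C_\sigma(1+t^{-1/2})$. By Girsanov's theorem and the inequalities of Pinsker and Grönwall, the solution over one sweep or cycle converges in total variation, uniformly in its initial state. If the width is chosen so that this error is at most $q\sigma$, separation and the recursion for $\Psi$ are preserved.

## 6. Final Remarks

We have treated the radical distribution as a time-dependent input to the macroscopic bounded confidence model. At small noise and small $R$, the mass needed to polarize every initial population is of order $\sqrt R$, whereas constant inputs need a mass of order one. The gain comes from rare departures from the consensus, which a small moving group can make almost irreversible. Its price is an exponentially long campaign, and Theorem 2.1(iii) shows that no input of such small mass avoids this price.

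Three questions remain open here. First, we have not determined the exact constant in Corollary 2.3, nor shown that $M_c(R)/\sqrt R$ converges. Second, for the even periodic condition, Theorem 2.1 does not cover a consensus in the interior of the domain. Third, all results concern the mean-field equation. Since the relevant events are exponentially rare, the population size at which the agent-based model shows the same threshold requires a separate analysis.
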